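\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\E{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\snr{\mathsf{SNR}}
\def\hX{\hat X}
\def\tX{\tilde X}
\def\bX{\bar X}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\bM{\mathbf{M}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Batch Summaries and the Exact Rate--Risk Function\\ of High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression data set is split into batches, each batch is compressed separately, and a server estimates the parameter from the messages. We determine the smallest achievable risk, over all encoders and all estimators, in the isotropic Gaussian model with proportionally many samples and parameters. The answer is given by one scalar equation. It holds for every positive number of bits per feature entry, every signal-to-noise ratio, every overparametrization ratio, and every batch size $b=o(p/\log p)$, where $p$ is the dimension. The optimum is attained by rotating each batch according to its labels, quantizing the rotated rows at unequal rates, and running weighted ridge regression. It follows that the one-vector summary underlying the batch minimum-norm estimator is an optimal thing to encode, up to a budget of about $\frac p2\log_2 b$ bits per batch. The converse rests on a structural fact: after a negligible amount of side information is added, the score function of an arbitrary message is nearly affine in the parameter.
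\end{abstract}

\section{Introduction}

When data are collected by many devices, or by one device with little storage, a learner often receives only a short description of each batch. Stein Ioushua, Hasidim, Shayevitz and Feder~\cite{SHSF} proposed such a description for overparametrized linear regression. Their batch minimum-norm (BMN) estimator replaces every batch by a single representative sample, and then interpolates the representatives. They bounded its risk, suggested it for sensors on a rate-limited link, and asked whether other data-dependent combinations of the samples would do better. Behind this lies a more basic question. What should be kept of a batch, and what risk can be reached with a given number of bits?

Existing theory answers neighboring questions. Exact high-dimensional risks are known for particular distributed algorithms, such as weighted averaging~\cite{DS20,DS21}. Regression from quantized features has been analyzed for particular quantizers~\cite{ZSZ,HS}. Lower bounds for arbitrary protocols~\cite{ZDJW,BGMNW,BHO} hold up to constant factors. This says little when the sample size is proportional to the dimension, since the best estimator and the null estimator then have risks of the same order. Sharper results are available when a single encoder sees the data~\cite{KR,SPG}, and for the quadratic Gaussian CEO problem~\cite{Oohama,PTR}, where each encoder sees the parameter in additive noise. In the problem considered here, almost all the bits describe a random feature matrix, and the description may depend on the labels in any way. To our knowledge, its optimal risk was not known at any finite positive number of bits per entry, even for batches of size one.

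\subsection{Our Contribution}

Consider $n$ samples in dimension $p$, with $p/n\to\gamma$, batch size $b$, and a total budget of $\rho np$ bits. Let $\xi=\snr/(1+\snr)$. We prove that the optimal normalized risk is asymptotically $1-q$, where
\[
\frac{\gamma q}{1-q}=\sup_{R\ge0,\ \E R\le\rho}\ \E\Big[L\theta+\frac{q\theta^2}{1-q\theta}\Big],\qquad \theta=\xi(1-4^{-R}).
\]
Here $L$ is $\chi^2_b$ with probability $1/b$ and zero otherwise, and the supremum is over random variables $R$ jointly distributed with $L$.

Most of the work is in the converse, where nothing is assumed about the encoders. We show that the Fisher information matrix of the server's posterior is always close to a deterministic matrix plus one low-rank term per batch. This makes random matrix methods applicable to arbitrary codes. Encoders could still try to gain by describing different directions of $\RR^p$ with different accuracies. We rule this out with a matrix inequality.

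The proof uses several known ideas. Adding a few random observations to remove correlations is the pinning method of~\cite{Montanari,RT}. Fisher information was used for communication lower bounds in~\cite{BHO}. The affine-score lemma is related to conditional central limit theorems for random projections~\cite{Reeves}, and the resolvent argument follows the leave-one-out method of~\cite{SB}.

\subsection{Ramifications}

\textbf{Representative samples.} With at most $\frac p2\,\E\log_2^+(\chi^2_b/\snr)$ bits per batch, it is optimal to encode only the BMN summary. In this range no other choice of coefficients, and no nonlinear message, can improve on it. This answers the question of~\cite{SHSF} under a bit constraint. The server's interpolation step is replaced by ridge regression with an explicit penalty.

\textbf{Batch size.} At a fixed total budget, the optimal risk is nonincreasing in $b$. The finite optimal batch sizes found in~\cite{SHSF} arise in a different comparison, in which one vector is kept per batch however large the batch is.

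\textbf{Subsampling versus precision.} For large batches, the bits left over after the summary should not be spread evenly. Below about $0.9$ bits per entry, it is better to discard some of the remaining rows and describe the others more finely.

\section{Organization}

Section~\ref{sec:pre} collects notation and quoted results, and Section~\ref{sec:setup} defines the problem. Section~\ref{sec:alg} describes the protocol. The main theorem and its consequences appear in Section~\ref{sec:main}, and the theorem is proved in Section~\ref{sec:proof}. Sections~\ref{sec:num} and~\ref{sec:disc} give numerical values and discuss limitations. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Information is measured in bits. Constants $c,C>0$ do not depend on $p$, $b$ or the encoders.

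For a random scalar, vector or matrix $A$, the notation $A=O(a_p)$ means that $\E\|A/a_p\|^k$ is bounded for every fixed $k$. The notation $A=o(a_p)$ means that all these moments tend to zero. Such bounds can be multiplied, and are preserved by conditional expectation. By interpolation, $A=O(a_p)$ and $\E\|A\|=o(a_p)$ together imply $A=o(a_p)$. In the converse, all bounds are uniform over encoders and batches.

\subsection{Gaussian Tools}

\begin{theorem}[Maurey--Pisier inequality~\cite{Pisier}]\label{thm:MP}
Let $\beta,\zeta$ be independent $\cN(0,I_p)$ vectors, and let $\Phi$ be a locally Lipschitz, integrable map into a finite-dimensional normed space. Then $\E\|\Phi(\beta)-\E\Phi(\beta)\|\le\frac\pi2\E\|\partial_\zeta\Phi(\beta)\|$, where $\partial_\zeta$ is the directional derivative.
\end{theorem}

\begin{theorem}[Matrix Gaussian series~\cite{Tropp}]\label{thm:series}
Let $C_k$ be complex $p\times p$ matrices, $p\ge2$, with $\sum_kC_kC_k^*\preceq I$ and $\sum_kC_k^*C_k\preceq I$. For independent standard Gaussians $\zeta_k$, we have $\E\|\sum_k\zeta_kC_k\|^2\le C\ln p$.
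\end{theorem}

\begin{theorem}[Deterministic equivalent~\cite{RM}]\label{thm:DE}
Let $X$ be $n\times(p-1)$ with i.i.d.\ $\cN(0,1)$ entries, and let $p/n\to\gamma\in(0,\infty)$. Let $\Omega\succeq0$ and $w\in\RR^n$ be deterministic with bounded norms, and fix $\lambda>0$. Then, in probability,
\[
\lambda w^T\big(\lambda I+\tfrac1p\Omega^{1/2}XX^T\Omega^{1/2}\big)^{-1}w-w^T(I+e\Omega)^{-1}w\to0,
\]
where $e$ is the unique positive solution of $1/e=\lambda+\frac1p\tr\Omega(I+e\Omega)^{-1}$.
\end{theorem}

We also use that the singular values of a $b\times d$ standard Gaussian matrix, $b\le d$, lie within $\sqrt b+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$~\cite[Corollary~5.35]{Vershynin}.

\section{Problem Setup}\label{sec:setup}

There are $m=n/b$ batches
\[
Y_j=X_j\beta+W_j,\qquad j=1,\dots,m.
\]
The matrices $X_j\in\RR^{b\times p}$ have i.i.d.\ $\cN(0,1)$ entries, $W_j\sim\cN(0,\sigma^2I_b)$ with $\sigma>0$, and $\beta\sim\cN(0,r^2I_p/p)$. All are independent. By scaling we take $r=1$, so that
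\[
\snr=\sigma^{-2},\qquad v\triangleq1+\sigma^2,\qquad \xi=1/v .
\]
Limits are taken with $p/n\to\gamma\in(0,\infty)$. The batch size may depend on $p$.

A \emph{protocol} consists of $m$ encoders and a server, which share a random seed independent of the data and of $\beta$. Encoder $j$ maps $(X_j,Y_j)$, the seed and private randomness to a word in a binary prefix code. Encoders need not be identical. The server forms $\hat\beta$ from the messages and the seed. The protocol has \emph{rate at most $\rho$} if, for every value of the seed, the expected total message length is at most $\rho np$. Its risk is $\E\|\hat\beta-\beta\|^2$. The \emph{rate--risk function} $\cR_p(b,\rho)$ is the infimum of the risk over these protocols.

The BMN estimator represents batch $j$ by the feature vector $X_j^T(X_jX_j^T)^{-1}Y_j$ and the label $Y_j^T(X_jX_j^T)^{-1}Y_j$. For small batches $X_jX_j^T/p$ is close to the identity. As observed in~\cite{SHSF}, the representative is then, up to scaling, asymptotically
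\begin{equation}\label{eq:summary}
\big(X_j^TY_j/\|Y_j\|,\ \|Y_j\|\big).
\end{equation}
We call \eqref{eq:summary} the \emph{summary} of the batch.

\section{Batch Rotation and Ridge Estimation}\label{sec:alg}

Choose an orthogonal matrix $O_j$, depending only on $Y_j$, with $O_jY_j=(\|Y_j\|,0,\dots,0)^T$. The first sample of the rotated batch $(O_jX_j,O_jY_j)$ is the summary. The other $b-1$ samples, which we call \emph{residual}, have label zero. They are still informative, since their features have reduced variance in the direction of $\beta$.

When $\|\beta\|=1$, a uniformly chosen rotated label $y$ satisfies $\xi y^2\sim L$, where $L=L_b$ is $\chi^2_b$ with probability $1/b$ and zero otherwise. Note that $\E L=1$. An \emph{allocation} is a random variable $R\ge0$ jointly distributed with $L$. Put $\theta(x)=\xi(1-4^{-x})$ and $\theta=\theta(R)$, and define
\begin{equation}\label{eq:Psi}
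\psi_R(q)\triangleq\E\Big[L\theta+\frac{q\theta^2}{1-q\theta}\Big],\qquad
\Psi_b(q,\rho)\triangleq\sup_{\E R\le\rho}\psi_R(q).
\end{equation}
Both are at most $\xi/(1-\xi)$. Setting $R$ to zero with probability $1-\rho'/\rho$ shows that
\begin{equation}\label{eq:thin}
(\rho'/\rho)\Psi_b(q,\rho)\le\Psi_b(q,\rho')\le\Psi_b(q,\rho),\qquad \rho'\le\rho .
\end{equation}
An allocation is \emph{monotone} if $R$ and $L$ are comonotone. In that case $\E L\theta\ge\E\theta$.

\begin{lemma}\label{lem:root}
Let $\psi$ be $\psi_R$ or $\Psi_b(\cdot,\rho)$, with $\psi(0)>0$. The equation $\gamma q/(1-q)=\psi(q)$ has a unique root $q^*\in(0,1)$, and $q^*\ge\psi(0)/(\gamma+\psi(0))$. For $q\in(0,1)$, the difference $d(q)=\gamma q/(1-q)-\psi(q)$ has the sign of $q-q^*$, and $|q-q^*|\le|d(q)|/(\gamma(1-\xi)q)$.
\end{lemma}
\begin{proof}
The function $\psi$ is Lipschitz and nondecreasing. Since $\theta\le\xi$, the function $(1-\xi q)\psi(q)/q$ is nonincreasing. The function $\gamma(1-\xi q)/(1-q)$ has slope at least $\gamma(1-\xi)$. Hence $(1-\xi q)d(q)/q$ increases from $-\infty$ to $\infty$ with at least this slope. The lower bound on $q^*$ follows from $\psi(q^*)\ge\psi(0)$.
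\end{proof}

Given a monotone allocation and $\epsilon>0$, the protocol treats the $n$ rotated samples $(x_i,y_i)$ as follows.
\begin{enumerate}
\item The encoder draws $R_i$ from the law of $R$ given $L=\xi y_i^2$. It sends the $R_i$, and $\min(\|Y_j\|,p)$ to precision $1/p$. Put $\theta_i=\theta(R_i)$ and $\kappa_i=1-4^{-R_i}$.
\item If $R_i>0$, the seed supplies $2^{\lceil p(R_i+2\epsilon)\rceil}$ independent $\cN(0,I_p)$ codewords. Let $\ell_i$ be the density of $\cN(\sqrt{\kappa_i}x_i,(1-\kappa_i)I)$ relative to $\cN(0,I)$. The encoder accepts each codeword $c$ with probability $\min\{1,2^{-p(R_i+\epsilon)}\ell_i(c)\}$. It sends the index of the first accepted codeword $c_i$, or a default index if there is none. This is channel simulation by rejection sampling, as in~\cite{HJMR}.
\item The server sets $\hat x_i=\sqrt{\kappa_i}c_i$, with $\hat x_i=0$ if $R_i=0$. It outputs the projection onto the unit ball of
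\begin{equation}\label{eq:ridge}
\arg\min_u\ \frac1p\sum_{i=1}^n\frac{(y_i-\langle\hat x_i,u\rangle)^2}{v(1-\theta_i)}+\lambda\|u\|^2,\qquad
\lambda=1+\frac{\E(L-1)\theta}{\gamma}\ge1 .
\end{equation}
\end{enumerate}

\begin{prop}\label{prop:ach}
Let $b=o(p)$. Let $R$ be a monotone allocation, possibly depending on $p$, with values in a fixed finite set and with $\E L\theta$ bounded away from zero. For large $p$ the protocol has rate at most $\E R+3\epsilon$. Its risk is $1-q+o(1)$, where $\gamma q/(1-q)=\psi_R(q)$. The same holds for every deterministic $\beta$ of norm one.
\end{prop}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\section{Main Result}\label{sec:main}

Our main result is that no protocol improves on the best allocation.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$, $\xi\in(0,1)$ and $\rho>0$, and let $1\le b=o(p/\ln p)$. Then
\[
\cR_p(b,\rho)=1-q_b(\rho)+o(1),
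\]
where $q_b(\rho)$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:main}
\frac{\gamma q}{1-q}=\Psi_b(q,\rho).
\end{equation}
\end{theorem}

The constant allocation gives $\Psi_b\ge\theta(\rho)$, so $q_b(\rho)$ is bounded away from zero uniformly in $b$. As $\rho\to\infty$, equation \eqref{eq:main} becomes $\gamma q/(1-q)=\xi/(1-q\xi)$, which gives the risk of optimally tuned ridge regression on the full data.

The converse has four steps. We first give the server a few draws from each batch's local posterior, at a negligible cost in rate (Lemma~\ref{lem:pin}). Gaussian integration by parts then shows that the score of each message is nearly affine (Lemma~\ref{lem:score}). This determines the Fisher information of the server's posterior (Lemma~\ref{lem:fisher}), and leads to a self-consistent identity for a matrix that bounds the error covariance from below (Lemma~\ref{lem:key}). Finally, Lemma~\ref{lem:iso} reduces that identity to a scalar inequality.

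\subsection{Optimal Summary and Batch Size: Discussion}

\begin{cor}[Optimality of the summary]\label{cor:summary}
If
\begin{equation}\label{eq:threshold}
b\rho\le\tfrac12\,\E\log_2^+(\chi^2_b/\snr),
\end{equation}
then the risk in Theorem~\ref{thm:main} is asymptotically attained by encoders that use only the summary \eqref{eq:summary}. On the other hand, there is $C=C(\gamma,\xi)$ with the following property. If $b\ge2$ and $b\rho\ge\frac12\log_2b+C$, then restricting \eqref{eq:Psi} to allocations that vanish on $\{L=0\}$ strictly decreases the root of \eqref{eq:main}.
\end{cor}

For large $b$, the right side of \eqref{eq:threshold} is $\frac12\log_2(b/\snr)+o(1)$. Residual rows therefore enter the optimal allocation at $p(\frac12\log_2b+O(1))$ bits per batch.

\begin{cor}[Large batches]\label{cor:large}
The root $q_b(\rho)$ is nondecreasing in $b$. As $b\to\infty$, it converges to the solution of
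\begin{equation}\label{eq:large}
\frac{\gamma q}{1-q}=\xi+\max_{x\ge\rho}\ \frac\rho x\cdot\frac{q\,\theta(x)^2}{1-q\,\theta(x)} .
\end{equation}
The maximizing $x$ always exceeds $0.9$.
\end{cor}

Both corollaries are proved in Appendix~\ref{app:cor}. In \eqref{eq:large}, the summary is sent almost exactly, a fraction $\rho/x$ of the residual rows is sent at $x$ bits per entry, and the rest are dropped. As $\rho\to0$, the resulting risk tends to $\gamma/(\gamma+\xi)$. This is also the large-$b$ limit of the upper bound in~\cite{SHSF} for BMN with shrinkage.

\section{Proof of Main Result}\label{sec:proof}

\subsection{Achievability}\label{sec:ach}

Take an allocation within $\epsilon$ of the supremum in \eqref{eq:Psi} at $q=q_b(\rho)$. Set it to zero with probability $3\epsilon/\rho$, cap it at $1/\epsilon$, and round it down to a multiple of $\epsilon$. Now $\E R\le\rho-3\epsilon$, and $\psi_R(q)$ has decreased by at most $C\epsilon$. Next, couple $R$ comonotonically with $L$, which preserves its law and does not decrease $\E L\theta$. For a monotone allocation $\psi_R(q)\le(1+\snr)\E L\theta$, so $\E L\theta$ is bounded away from zero when $\epsilon$ is small. Proposition~\ref{prop:ach} and Lemma~\ref{lem:root} give $\cR_p(b,\rho)\le1-q_b(\rho)+C\epsilon+o(1)$.

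\subsection{Converse}\label{sec:conv}

Fix a protocol and a value of its seed. In the rest of this section and in Appendices~\ref{app:iso}--\ref{app:key}, we rescale so that
\[
\beta\sim\cN(0,I_p),\qquad X_j\text{ has i.i.d.\ }\cN(0,1/p)\text{ entries}.
\]
The risk is then $\E\|\hat\beta-\beta\|^2/p$. We omit $j$ when discussing one batch. Note that $XX^T=I+o(1)$ and $Y,W=O(\sqrt b)$.

\begin{lemma}\label{lem:pin}
The message of a batch can be enlarged to a variable $M$, containing $Y$ and generated from $(X,Y)$ and private randomness alone, with the following properties. Write
\[
\hX=\E[X\mid M],\qquad \tX=X-\hX,\qquad \E_*=\E[\,\cdot\mid M,\beta].
\]
Then $I(X;M)$ exceeds the expected length of the original message by at most $o(bp)$, and
\begin{equation}\label{eq:pin}
\E_*\tX=o(1),\qquad \E_*[\tX^TW]=o(\sqrt b).
\end{equation}
\end{lemma}
\begin{proof}
Let $V=W+U$, where $U\sim\cN(0,I_b)$ is independent of everything else. Given $(X,Y)$, draw $P_1,P_2,\dots$ independently from the conditional law of $(\beta,V)$, using fresh randomness. Let $M^k$ consist of the message, $Y$ and $P_1,\dots,P_k$. The martingale $\E[X\mid M^k]$ has squared Frobenius $L^2$ norm at most $b$. Put $K=\lceil\sqrt{bp}\,\rceil$. For some deterministic $k<K$,
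\[
\E\big\|\E[X\mid M^{k+1}]-\E[X\mid M^k]\big\|_F^2\le b/K\to0 .
\]
Take $M=M^k$. Since $(X,M,(\beta,V))$ has the law of $(X,M^k,P_{k+1})$, the matrix $N=\E[\tX\mid M,\beta,V]$ is $o(1)$. Hence $\E_*\tX=\E_*N=o(1)$. Since $U$ is centered and independent of $(X,M,\beta)$,
\[
\E_*[\tX^TW]=\E_*[\tX^TV]=\E_*[N^TV]=o(\sqrt b).
\]
The $P_a$ are conditionally independent given $(X,Y)$, so
\[
I(X;Y,P_1,\dots,P_k)\le I(X;Y)+kI(X;P_1\mid Y)\le K\,I(X;Y,V\mid\beta).
\]
Since $(Y,Y-V)=(X\beta+W,X\beta-U)$, the right side is at most $\frac{Kb}2\log_2(2+\sigma^{-2})=o(bp)$. The message adds at most its entropy, which is at most its expected length.
\end{proof}

We give the server the enlarged messages $\bM=(M_1,\dots,M_m)$. They are independent given $\beta$. For each batch define the $b\times b$ matrices
\[
S=\hX\hX^T,\qquad T=\sigma^2I+\E[\tX\tX^T\mid M].
\]
Then $T\succeq\sigma^2I$, and
\begin{equation}\label{eq:TS}
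T+S=\sigma^2I+\E[XX^T\mid M]=vI+o(1).
\end{equation}
The next lemma is the main tool. It does not use the rate constraint.

\begin{lemma}\label{lem:key}
There is a deterministic matrix $G$, with $cI\preceq G\preceq I$, such that every estimator based on $\bM$ has risk at least $\frac1p\tr G$, and
\begin{equation}\label{eq:key}
\tr(G^{-1}-I)=\sum_{j=1}^m\E\Big[\xi^2Y_j^TS_jY_j+\tr S_j\big((T_j+\hX_jG\hX_j^T)^{-1}-\xi I\big)\Big]+o(p).
\end{equation}
\end{lemma}

The matrix $G$ need not be a multiple of the identity. At a fixed trace, anisotropy multiplies the left side of \eqref{eq:key} by a factor $\alpha\ge1$. The following inequality will show that the right side can gain at most the same factor.

\begin{lemma}\label{lem:iso}
Let $\langle\cdot\rangle$ denote a weighted average over finitely many indices $t$. Let $q_t\in[0,1)$ with $q=\langle q_t\rangle>0$, and let $0\prec D_t\preceq I_b$. Put
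\[
\alpha=\frac{1-q}{q}\Big\langle\frac{q_t}{1-q_t}\Big\rangle,\qquad D=\langle D_t\rangle,\qquad \Delta=D-\tfrac14\langle(D_t-D)^2\rangle .
\]
Then $\alpha\ge1$, $0\prec\Delta\preceq D$, and for $v\ge1$,
\begin{equation}\label{eq:iso}
\ln\det\Delta\ge\langle\ln\det D_t\rangle,\qquad
\alpha\big((v-q)I+\langle q_tD_t\rangle\big)\succeq(v-q)I+q\Delta .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:iso}.
\end{proof}

We first deduce the converse, and return to Lemma~\ref{lem:key} in the next subsection.

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Let $q=1-\frac1p\tr G$. We must show that $q\le q_b(\rho)+o(1)$. We may assume that $q\ge q_b(\rho)\ge c$.

\emph{Grouping the eigenvalues.} Split the ordered eigenvalues of $G$ into $\lceil\sqrt{p/b}\,\rceil$ consecutive blocks, whose sizes $p_t$ differ by at most one. Replace each eigenvalue by its block mean. The resulting matrix $G'$ has the same trace and spectral bounds, and $\|G-G'\|_*\le\max_tp_t=o(p)$. By conditional Jensen,
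\[
\E\|\hX(G-G')\hX^T\|_*\le\E\tr X|G-G'|X^T=\tfrac bp\|G-G'\|_*=o(b).
\]
The inverses in \eqref{eq:key} have bounded norms, so \eqref{eq:key} also holds for $G'$. We may therefore assume that $I-G=\sum_tq_t\Pi_t$, where the $\Pi_t$ are orthogonal projections of ranks $p_t$ that sum to $I$. Use the weights $p_t/p$ in $\langle\cdot\rangle$. The left side of \eqref{eq:key} is then $p\alpha q/(1-q)$, and $\alpha\le C$.

\emph{Using the rate.} For one batch, define
\[
\delta=\E\Big[\max_t\big\|\tfrac p{p_t}X\Pi_tX^T-I\big\|\ \Big|\ M\Big],\qquad
D_t=\frac{p}{(1+\delta)p_t}\,\E[\tX\Pi_t\tX^T\mid M].
\]
Since $p_t\ge c\sqrt{bp}\gg b+\ln p$, the singular value bound gives $\delta=o(1)$. The identity $\E[X\Pi_tX^T\mid M]=\hX\Pi_t\hX^T+\E[\tX\Pi_t\tX^T\mid M]$ gives
\begin{equation}\label{eq:Dt}
0\preceq D_t\preceq I,\qquad\big\|\tfrac p{p_t}\hX\Pi_t\hX^T-(I-D_t)\big\|\le2\delta .
\end{equation}
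In an eigenbasis of $G$, the columns of $X$ are i.i.d.\ $\cN(0,I_b/p)$. Their covariances given $M$, averaged over block $t$, equal $(1+\delta)D_t/p$. Subadditivity of entropy, the Gaussian entropy bound and concavity of $\log\det$ yield
\[
I(X;M)\ge-\tfrac p2\,\E\langle\log_2\det D_t\rangle-\tfrac{bp}2\,\E\log_2(1+\delta).
\]
In particular, $D_t\succ0$ almost surely. Take $\Delta$ from Lemma~\ref{lem:iso}, and put $\Theta=\xi(I-\Delta)$. Write the eigenvalues of $\Theta_j$, in decreasing order, as $\theta_{ji}=\theta(R_{ji})$. Then $\sum_iR_{ji}=-\frac12\log_2\det\Delta_j$. The first inequality in \eqref{eq:iso} and Lemma~\ref{lem:pin} give
\begin{equation}\label{eq:rate}
\frac1n\sum_{j,i}\E R_{ji}\le\rho+o(1).
\end{equation}

\emph{Bounding the right side of \eqref{eq:key}.} By \eqref{eq:TS} and \eqref{eq:Dt},
\[
S=I-D+o(1),\qquad T+\hX G\hX^T=(v-q)I+\langle q_tD_t\rangle+o(1).
\]
Since $(v-q)I+q\Delta=v(I-q\Theta)$, Lemma~\ref{lem:iso} implies
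\[
\xi S\preceq\Theta+o(1),\qquad(T+\hX G\hX^T)^{-1}\preceq\alpha\xi(I-q\Theta)^{-1}+o(1).
\]
Both $S$ and $\alpha(I-q\Theta)^{-1}-I$ are positive semidefinite. Up to $o(b)$, the $j$th integrand in \eqref{eq:key} is therefore at most $\xi Y_j^T\Theta_jY_j+\tr\Theta_j(\alpha(I-q\Theta_j)^{-1}-I)$. This in turn is at most
\begin{equation}\label{eq:two}
\Big[\xi\|Y_j\|^2\theta_{j1}+\sum_i\frac{q\theta_{ji}^2}{1-q\theta_{ji}}\Big]
+(\alpha-1)\Big[\sum_i\theta_{ji}+\sum_i\frac{q\theta_{ji}^2}{1-q\theta_{ji}}\Big].
\end{equation}
The variable $\chi_j=\|Y_j\|^2/(\sigma^2+\|\beta\|^2/p)$ is $\chi^2_b$, and $\xi\|Y_j\|^2=\chi_j+o(b)$. Choose $(j,i)$ uniformly and put $R=R_{ji}$. Couple $R$ with $L=\chi_j\mathbf 1\{i=1\}$. By \eqref{eq:rate} and \eqref{eq:thin}, the expected sum over $j$ of the first bracket in \eqref{eq:two} is at most $n\Psi_b(q,\rho)+o(n)$. Coupling $R$ with an independent $L$ gives the same bound for the second bracket, because $\E L=1$. Therefore
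\[
p\,\alpha\,\frac q{1-q}\le n\,\alpha\,\Psi_b(q,\rho)+o(p).
\]
The factor $\alpha$ cancels, and Lemma~\ref{lem:root} gives $q\le q_b(\rho)+o(1)$.
\end{proof}

\subsection{The Posterior Fisher Information}\label{sec:fisher}

Regard $W=Y-X\beta$ as a function of $\beta$, and let $\nabla$ be the Jacobian in $\beta$ with $(X,Y,M)$ fixed. The scores of a batch and of its message are
\[
Z=X^TW/\sigma^2,\qquad s=\E_*Z .
\]
For the vector-valued functions $f(X,Y,M,\beta)$ used below,
\begin{equation}\label{eq:diff}
\nabla\E[f\mid\beta]=\E[\nabla f+fZ^T\mid\beta],\qquad
\nabla\E_*f=\E_*[\nabla f+f(Z-s)^T].
\end{equation}
Differentiation under the integral is justified by Gaussian moment bounds. Indeed, the likelihood ratio of the data given $\beta$, relative to their marginal law, is at most $\det(I+XX^T/\sigma^2)^{1/2}e^{\|\beta\|^2/2}$, and the moments of $s$ given $\beta$ are bounded by those of $Z$.

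Given $(\beta,W)$, the vector $Z$ is $\cN(0,\|W\|^2I/(p\sigma^4))$. Hence
\begin{equation}\label{eq:sbasic}
Z,s=O(\sqrt b),\qquad\E[s\mid\beta]=0,\qquad\E[ss^T\mid\beta]\preceq\frac b{p\sigma^2}I .
\end{equation}
Define
\[
g=T^{-1}(Y-\hX\beta),\qquad\hat s=\hX^Tg,\qquad B=\hX^TT^{-1}\hX .
\]
Thus $\hat s$ is the score of a Gaussian regression with design $\hX$ and noise covariance $T$, and $\nabla\hat s=-B$.

\begin{lemma}\label{lem:score}
For every encoder, $s=\hat s+o(\sqrt b)$. Moreover,
\begin{equation}\label{eq:trace}
\E[\|s\|^2-\tr B]=\E[\xi^2Y^TSY-\xi\tr S]+o(b).
\end{equation}
\end{lemma}

The errors $s_j-\hat s_j$ cannot simply be dropped, because their conditional means add up over the batches. The next lemma identifies their total effect. Let $u=-\beta+\sum_js_j$ be the gradient of the log posterior density given $\bM$, and let $J=\E[uu^T\mid\bM]$.

\begin{lemma}\label{lem:fisher}
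Put $\Lambda=I+\sum_j\E[s_js_j^T-B_j]$ and $A=\Lambda+\sum_jB_j$. Then $\E\|J-A\|_*=o(p)$.
\end{lemma}

It remains to invert $J$. For a matrix $G$ with positive semidefinite Hermitian part, define
\[
\cK(G)=\sum_j\E\big[\hX_j^T(T_j+\hX_jG\hX_j^T)^{-1}\hX_j\big].
\]
Each inverse here has norm at most $\sigma^{-2}$.

\begin{lemma}\label{lem:dyson}
Fix $z\in\mathbb C$ with positive real and imaginary parts, and let $G_z=\E(J+zI)^{-1}$. Then
\[
\big\|I-(\Lambda+zI+\cK(G_z))G_z\big\|_*=o(p).
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:key}.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Integration by parts gives $\E[u\mid\bM]=0$ and $\E[\beta u^T\mid\bM]=-I$. By Cauchy--Schwarz, $\Cov(\beta\mid\bM)\succeq J^{-1}$. For $\eta\in(0,1)$, the matrix $G_\eta=\E(J+\eta I)^{-1}$ therefore satisfies
\[
G_\eta\preceq\E\Cov(\beta\mid\bM)\preceq I .
\]
This proves the risk bound. By \eqref{eq:sbasic}, $\E J=I+\sum_j\E s_js_j^T\preceq CI$. Convexity of the inverse then gives $G_\eta\succeq cI$.

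Take $z=\eta+i\eta^3$, so that $\|G_z-G_\eta\|\le\eta$. With constants independent of $\eta$,
\[
\|\Lambda\|_*+\|\cK(G_z)\|_*\le Cp,\qquad\|\cK(G_z)-\cK(G_\eta)\|_*\le C\eta p .
\]
Lemma~\ref{lem:dyson} gives $\|I-(\Lambda+\cK(G_\eta))G_\eta\|_*\le C\eta p+o(p)$. Let $\eta\to0$ slowly with $p$, and set $G=G_\eta$. Multiplying by $G^{-1}$ and taking traces yields $\tr G^{-1}=\tr\Lambda+\tr\cK(G)+o(p)$. Substituting \eqref{eq:trace} into $\tr\Lambda$ gives \eqref{eq:key}.
\end{proof}

\section{Numerical Results}\label{sec:num}

The table gives limiting risks for $\gamma=1.5$ and $\xi=0.7$. The entries are solutions of the scalar equations, not simulations. The first row uses the constant allocation $R=\rho$, which amounts to quantizing every sample equally. The second row is the optimum \eqref{eq:large} for growing batches.
\begin{center}
\begin{tabular}{l|ccccc}
bits per entry $\rho$ & $\to0$ & $0.5$ & $1$ & $2$ & $\to\infty$\\\hline
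equal quantization & $1.000$ & $0.799$ & $0.707$ & $0.635$ & $0.609$\\
optimum, $b\to\infty$ & $0.682$ & $0.665$ & $0.647$ & $0.620$ & $0.609$
\end{tabular}
\end{center}
Equal quantization needs about $1.23$ bits per entry to reach the risk that batch summaries attain at a vanishing rate.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} separates the value of a batch into two parts. The term $L\theta$ comes from the correlation between features and labels, and all of it can be moved into one row. The term $q\theta^2/(1-q\theta)$ comes from knowing the empirical covariance of the features, and it must be paid for row by row. The BMN summary captures all of the first part, which is why it is optimal at low rates.

The result has several limitations. The model is isotropic and Gaussian, the signal-to-noise ratio is known, and the converse is an average over the Gaussian prior. Communication is one-way, and the budget is on expected total length. The server is computationally efficient, but the encoders search exponentially large codebooks. The logarithm in the condition on $b$ enters only through Lemma~\ref{lem:avg} below, and we do not know whether it is needed. Batches of size proportional to $p$ are not covered, since $XX^T$ is then far from a multiple of the identity.

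\appendix
\section{Additional Proofs and Results}

\subsection{Proof of Lemma~\ref{lem:iso}}\label{app:iso}

The first inequality in \eqref{eq:iso} is a matrix analogue of the refined AM--GM inequality of~\cite{CF}. Put
\[
\Omega=\langle(D_t-D)^2\rangle,\qquad\tilde\Omega=D^{-1/2}\Omega D^{-1/2},\qquad N_t=D^{-1/2}(D_t-D)D^{-1/2}.
\]
Since $\Omega\preceq\langle D_t^2\rangle\preceq D$, we have $0\preceq\tilde\Omega\preceq I$ and $\frac34D\preceq\Delta\preceq D$. For $x\in[0,1]$, the bound $(1-x)D+xD_t\preceq I$ gives $(I+xN_t)^{-1}\succeq D$. Hence
\[
N_t-\ln(I+N_t)=\int_0^1xN_t(I+xN_t)^{-1}N_t\,dx\succeq\tfrac12N_tDN_t .
\]
Now $\langle N_t\rangle=0$ and $\langle N_tDN_t\rangle=\tilde\Omega$. Averaging and taking traces gives
\[
\langle\ln\det D_t\rangle\le\ln\det D-\tfrac12\tr\tilde\Omega\le\ln\det D+\tr\ln(I-\tilde\Omega/4)=\ln\det\Delta .
\]

For the second inequality, let $w=\langle(q_t-q)^2\rangle$. We have
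\[
\Big\langle\frac{q_t}{1-q_t}\Big\rangle-\frac q{1-q}=\frac1{(1-q)^2}\Big\langle\frac{(q_t-q)^2}{1-q_t}\Big\rangle\ge\frac w{(1-q)^2}.
\]
Thus $\alpha\ge1$ and $(\alpha-1)(v-q)\ge(\alpha-1)(1-q)\ge w/q$. Averaging the squares of the symmetric matrices $(q_t-q)I/\sqrt q+\sqrt q\,(D_t-D)/2$ shows that
\[
\langle q_tD_t\rangle=qD+\langle(q_t-q)(D_t-D)\rangle\succeq q\Delta-(w/q)I .
\]
These two bounds, together with $\alpha\langle q_tD_t\rangle\succeq\langle q_tD_t\rangle$, prove the claim.\qed

\subsection{Proof of the Lemmas in Subsection~\ref{sec:fisher}}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Given $(X,Y,M)$, the vector $\beta$ is Gaussian, with covariance at most $I$ and mean of norm at most $\|Y\|/(2\sigma)$. Hence $\hX\beta$ and $g$ are $O(\sqrt b)$. The gradient of its log density is $Z-\beta$, so Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
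\E\langle Z-\beta,\phi\rangle=-\E\tr\nabla\phi
\end{equation}
for smooth fields $\phi(X,Y,M,\beta)$ with square-integrable values and derivatives.

Let $e=\E_*W/\sigma^2$. By \eqref{eq:pin}, $s=\hX^Te+o(\sqrt b)$. We show that $f=e-g$ is $o(\sqrt b)$. By \eqref{eq:diff},
\[
\nabla f=\sigma^{-2}\E_*[-X+W(Z-s)^T]+T^{-1}\hX ,
\]
so $\|\nabla f\|_*=O(b)$. Apply \eqref{eq:stein} with $\phi=\tX^Tf$. Since $f$ depends only on $(M,\beta)$, the right side is $-\E\tr[(\E_*\tX)^T\nabla f]$, which is $o(b)$ by \eqref{eq:pin}. For the left side, we have
\begin{align*}
\E_*[\tX Z]&=\sigma^{-2}\E_*[XX^TW]-\hX s=(I-S)e+o(\sqrt b),\\
\E_*[\tX\beta]&=Y-\hX\beta-\E_*W=Tg-\sigma^2e .
\end{align*}
By \eqref{eq:TS}, their difference is $Tf+o(\sqrt b)$. Therefore $\sigma^2\E\|f\|^2\le\E f^TTf=o(b)$, which proves the first claim.

It follows that $\hX(s-\beta)=Sg-(Y-Tg)+o(\sqrt b)=vg-Y+o(\sqrt b)$. Applying \eqref{eq:stein} with $\phi=\hX^TS(vg+Y)$ gives
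\[
\E[v^2g^TSg-Y^TSY]=v\,\E\tr ST^{-1}S+o(b).
\]
Finally, $g^TSg=\|s\|^2+o(b)$, and $\tr ST^{-1}S=v\tr B-\tr S+o(b)$ by \eqref{eq:TS}. Dividing by $v^2$ gives \eqref{eq:trace}.
\end{proof}

The next lemma will show that various matrix averages depend only weakly on $\beta$.

\begin{lemma}\label{lem:avg}
Let $N$ be a random complex $p\times p$ matrix, jointly distributed with $\beta$ and the data, with $\|N\|_*=O(b)$. Let $\zeta\sim\cN(0,I_p)$ be independent of these variables. Then
\[
\E\big\|\E[N\langle Z,\zeta\rangle\mid\beta,\zeta]\big\|_*=O\big(b\sqrt{b\ln p/p}\,\big)=o(b).
\]
\end{lemma}
\begin{proof}
Fix $\beta$, and let $N_k=\E[NZ_k\mid\beta]$, where $Z_k$ is the $k$th coordinate of $Z$. By polar decomposition, there is a contraction $U(\zeta)$ with $\|\sum_k\zeta_kN_k\|_*=\tr(U(\zeta)\sum_k\zeta_kN_k)$. By Bessel's inequality, the matrices $C_k=\E_\zeta[\zeta_kU(\zeta)]$ satisfy the hypotheses of Theorem~\ref{thm:series}. Moreover,
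\[
\E_\zeta\Big\|\sum_k\zeta_kN_k\Big\|_*=\sum_k\tr C_kN_k\le\E\Big[\|N\|_*\Big\|\sum_kZ_kC_k\Big\|\ \Big|\ \beta\Big].
\]
Given $(\beta,W)$, the vector $Z$ is an isotropic Gaussian. Theorem~\ref{thm:series} thus gives $\E[\|\sum_kZ_kC_k\|^2\mid\beta]\le Cb\ln p/p$. Now average over $\beta$ and apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
We first show, for one batch, that
\begin{equation}\label{eq:const}
\E\big\|\E[ss^T-B\mid\beta]-\E[ss^T-B]\big\|_*=o(b).
\end{equation}
By Theorem~\ref{thm:MP}, it suffices to bound the derivative in a Gaussian direction $\zeta$. We have $\partial_\zeta\E[B\mid\beta]=\E[B\langle Z,\zeta\rangle\mid\beta,\zeta]$, to which Lemma~\ref{lem:avg} applies. Next, \eqref{eq:diff} gives $\partial_\zeta s=\E_*[(Z-s)\langle Z,\zeta\rangle-X^TX\zeta/\sigma^2]$. Hence
\[
\partial_\zeta\E[ss^T\mid\beta]=\E\big[(Zs^T+sZ^T-ss^T)\langle Z,\zeta\rangle\mid\beta,\zeta\big]-\sigma^{-2}(F+F^T),
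\]
where $F=\E[X^TX\zeta s^T\mid\beta,\zeta]$. Lemma~\ref{lem:avg} applies to the first term.

The $k$th column of $F$ is $F_k\zeta$, where $F_k=\E[s^{(k)}X^TX\mid\beta]$ and $s^{(k)}$ is the $k$th coordinate of $s$. Given $\beta$, the variable $s^{(k)}$ is centered with variance at most $b/(p\sigma^2)$, and $\tr F_kX^TX$ has variance $2b\|F_k\|_F^2/p^2$. Their covariance is $\|F_k\|_F^2$. By Cauchy--Schwarz, $\|F_k\|_F^2\le2b^2/(\sigma^2p^3)$. Thus $\E\|F\|_*\le\sqrt p\,\E\|F\|_F\le Cb/\sqrt p$, and \eqref{eq:const} follows.

Now let $h_j(\beta)=\E[\hat s_j\mid\beta]$ and $\hat u=-\beta+\sum_j(\hat s_j-h_j(\beta))$. Given $\beta$, the difference $u-\hat u$ is the sum of the centered versions of the independent vectors $s_j-\hat s_j$. By Lemma~\ref{lem:score}, $\E\|u-\hat u\|^2=o(p)$. Also $\E\|u\|^2\le Cp$ by \eqref{eq:sbasic}. Therefore $J$ is within $o(p)$, in expected nuclear norm, of
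\[
\E[\hat uu^T\mid\bM]=-\E[\nabla\hat u\mid\bM]=I+\sum_jB_j+\sum_j\E[\nabla h_j(\beta)\mid\bM].
\]
The first equality is integration by parts under the posterior. By \eqref{eq:diff}, $\nabla h_j=\E[\hat s_js_j^T-B_j\mid\beta]$. By Lemma~\ref{lem:score} and \eqref{eq:const}, this is within $o(b)$ of $\E[s_js_j^T-B_j]$ in expected nuclear norm. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyson}]
Constants in this proof may depend on $z$. Put $\bX_j=\E[X_j\mid M_j,\beta]$, which equals $\hX_j+o(1)$ by \eqref{eq:pin}. Define
\[
\bar B_j=\bX_j^TT_j^{-1}\bX_j,\qquad\Gamma=\Big(\Lambda+\sum_j\bar B_j+zI\Big)^{-1}.
\]
Let $\Gamma_j$ and $\Gamma_{jk}$ be the same resolvent with the indicated batches omitted. All resolvents have norm at most $1/\operatorname{Im}z$. Since $\|\bar B_j-B_j\|_*=o(b)$, Lemma~\ref{lem:fisher} shows that $\Gamma$, $\Gamma_j$, $(A+zI)^{-1}$ and $(J+zI)^{-1}$ differ by $o(p)$ in expected nuclear norm.

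\emph{Dependence on $\beta$.} The score $Z_j$ of batch $j$ is centered and independent of the other messages, given $\beta$. Hence
\[
\partial_\zeta\E[(A+zI)^{-1}\mid\beta]=\sum_j\E\Big[\big((A+zI)^{-1}-(A-B_j+zI)^{-1}\big)\langle Z_j,\zeta\rangle\ \Big|\ \beta,\zeta\Big].
\]
Each difference has nuclear norm $O(b)$. By Lemma~\ref{lem:avg} and Theorem~\ref{thm:MP}, the matrix $E_j=\E[\Gamma_j\mid\beta]-G_z$ satisfies $\E\|E_j\|_*=o(p)$. Its operator norm is bounded, so $\E\|E_j\|_F^2=o(p)$. Since $X_j$ is independent of $\beta$, conditional Jensen gives $\E\|\bX_jE_j\|_F^2\le\frac bp\E\|E_j\|_F^2=o(b)$. Thus
\begin{equation}\label{eq:bias}
\|\bX_jE_j\|_*=o(b).
\end{equation}

\emph{Fluctuations given $\beta$.} For $k\ne j$, the matrix $X_k$ is independent of $\Gamma_{jk}\bX_j^T$, which is $p\times b$ and has norm $O(1)$. Their product is therefore $O(\sqrt{b/p})$. Taking the conditional expectation given $(\bM,\beta)$ gives $\bX_k\Gamma_{jk}\bX_j^T=O(\sqrt{b/p})$. The identity
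\[
\Gamma_j-\Gamma_{jk}=-\Gamma_{jk}\bar B_k\Gamma_{jk}+\Gamma_{jk}\bar B_k\Gamma_j\bar B_k\Gamma_{jk}
\]
then gives $\bX_j(\Gamma_j-\Gamma_{jk})\bX_j^T=O(b/p)$. By the Efron--Stein inequality, conditionally on $(\beta,M_j)$,
\[
\E\big\|\bX_j(\Gamma_j-\E[\Gamma_j\mid\beta])\bX_j^T\big\|_F^2\le Cmb(b/p)^2=o(b).
\]
Together with \eqref{eq:bias}, this yields
\begin{equation}\label{eq:fluct}
\|\bX_j(\Gamma_j-G_z)\bX_j^T\|_*=o(b).
\end{equation}

\emph{The equation.} The resolvent identity gives $\bX_j\Gamma_j=(T_j+\bX_j\Gamma_j\bX_j^T)T_j^{-1}\bX_j\Gamma$. Let $H_j=(T_j+\bX_jG_z\bX_j^T)^{-1}$, which has norm at most $\sigma^{-2}$. Multiplying by $\bX_j^TH_j$ and using \eqref{eq:fluct}, we obtain
\[
\|\bar B_j\Gamma-\bX_j^TH_j\bX_j\Gamma_j\|_*=o(b).
\]
Given $\beta$, the matrix $\Gamma_j$ is independent of $M_j$. Taking expectations and using \eqref{eq:bias} gives
\[
\big\|\E\bar B_j\Gamma-\E[\bX_j^TH_j\bX_j]G_z\big\|_*=o(b).
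\]
Replacing $\bX_j$ by $\hX_j$ throughout $\bX_j^TH_j\bX_j$ changes it by a matrix of rank at most $2b$ and norm $o(1)$. The lemma now follows from $I=(\Lambda+zI)\E\Gamma+\sum_j\E\bar B_j\Gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

We return to the scaling of Section~\ref{sec:setup}, and first fix $\beta$ with $\|\beta\|=1$. It suffices to argue along subsequences on which $\Pr(R=x)$ and $\E[L;R=x]$ converge for each possible value $x$. Expectations below denote the corresponding limits.

\emph{The code.} The total length is at most $\sum_ip(R_i+2\epsilon)+Cn\ln p$ and does not depend on the seed. This gives the rate bound.

If $c=\sqrt{\kappa_i}x_i+\sqrt{1-\kappa_i}\,\nu$ with $\nu\sim\cN(0,I_p)$, then
\[
\log_2\ell_i(c)=pR_i+\frac{\|c\|^2-\|\nu\|^2}{2\ln2}.
\]
Outside an event of exponentially small probability in $p$, we have $\|x_i\|^2\le\|X_j\|^2\le(1+\epsilon/2)p$. For such $x_i$, the displayed quantity is at most $p(R_i+\epsilon)$, again up to an exponentially small probability. The first accepted codeword has density proportional to $\min\{\ell_i,2^{p(R_i+\epsilon)}\}$ relative to $\cN(0,I)$. Its law is therefore exponentially close to that of $c$ in total variation. The probability that no codeword is accepted is at most $\exp(-2^{\epsilon p-1})$.

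The loss is bounded, so we may assume that $c_i=\sqrt{\kappa_i}x_i+\sqrt{1-\kappa_i}\,\nu_i$ for all $i$, with independent standard Gaussian vectors $\nu_i$. Label rounding is also negligible, since the minimizer in \eqref{eq:ridge} is linear in $y$ with operator norm at most $C/\sqrt p$.

\emph{The estimator.} Let $a_i=\langle\hat x_i,\beta\rangle$. Given the labels and rates, $\langle x_i,\beta\rangle\sim\cN(\xi y_i,1-\xi)$, and so
\[
a_i\sim\cN\big(\theta_iy_i,\ v\theta_i(1-\theta_i)\big).
\]
The components of the $c_i$ orthogonal to $\beta$ form a standard Gaussian matrix, independent of all $(y_i,a_i,\theta_i)$.

Write $u=t\beta+u_\perp$ with $u_\perp\perp\beta$. Let $F_p(t,\mu)$ be the minimum over $u_\perp$ of the loss term in \eqref{eq:ridge} plus $\mu\|u_\perp\|^2$. This is the quadratic form in Theorem~\ref{thm:DE}, with penalty $\mu$ and
\[
\Omega=\operatorname{diag}\Big(\frac{\theta_i}{1-\theta_i}\Big),\qquad w_i=\frac{y_i-ta_i}{\sqrt{pv(1-\theta_i)}} .
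\]
The sums in its deterministic equivalent obey the law of large numbers, since they consist of $m\to\infty$ independent batch terms of $L^2$ norm $O(1/m)$. Hence, in probability,
\[
F_p(t,\mu)\to F(t,\mu)=\frac1\gamma\E\frac{L(1-t\theta)^2+t^2\theta(1-\theta)}{1-\theta+\theta e(\mu)},\qquad
\frac1{e(\mu)}=\mu+\frac1\gamma\E\frac\theta{1-\theta+\theta e(\mu)} .
\]
The derivatives in $\mu$ also converge, because $F_p$ is concave in $\mu$. Both convergences are locally uniform in $t$, since the functions are quadratic in $t$.

The definitions of $\lambda$ and $q$ give $e(\lambda)=1-q$. They also give
\[
\tfrac12\partial_t\big(F(t,\lambda)+\lambda t^2\big)\Big|_{t=q}
=\lambda q+\frac1\gamma\E\Big[\frac{q\theta(1-\theta)}{1-q\theta}-L\theta\Big]
=q-\frac{1-q}\gamma\psi_R(q)=0 .
\]
So the minimizing $t$ tends to $q$. Next put $k=\gamma^{-1}\E[\theta^2/(1-q\theta)^2]$. Implicit differentiation gives $-e'(\lambda)((1-q)^{-2}-k)=1$. By the envelope theorem,
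\[
\|u_\perp\|^2\to\partial_\mu F(q,\lambda)=-\frac{e'(\lambda)}\gamma\E\Big[L\theta+\frac{q^2\theta^2(1-\theta)}{(1-q\theta)^2}\Big]
=-e'(\lambda)\Big(\frac q{1-q}-q(1-q)k\Big)=q(1-q).
\]
Thus $\|u\|^2\to q<1$, and the projection is inactive with probability tending to one. The loss tends to $(1-q)^2+q(1-q)=1-q$.

\emph{The prior.} If $\|\beta\|^2=1+o(b^{-1/2})$, the law of $\xi\|Y_j\|^2$ is within $o(1)$ of $\chi^2_b$ in total variation. Decomposing along $\beta/\|\beta\|$, all the limits above and the limiting rate are then unchanged. Under the prior, $\|\beta\|^2-1$ is of order $p^{-1/2}=o(b^{-1/2})$ in probability. The normalized length is bounded and the loss is at most $(1+\|\beta\|)^2$, so we may average over $\beta$.\qed

\subsection{Proof of the Corollaries}\label{app:cor}

Write $f_q(x)=q\theta(x)^2/(1-q\theta(x))$. This function is increasing, and $f_q(0)=0$.

\begin{proof}[Proof of Corollary~\ref{cor:summary}]
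Let $a=\xi\,\snr\ln4$ and $R^\circ=\frac12\log_2^+(L/\snr)$. Then $f_q(x)\le\snr\,\theta(x)\le ax$ for all $x$, whereas $L\theta'(x)\ge a$ for $0\le x<R^\circ$. Condition \eqref{eq:threshold} says that $\rho\le\E R^\circ$. Hence every allocation with $\E R\le\rho$ satisfies
\[
\E(R^\circ-R)^+\ge\rho-\E[R;L>0]\ge\E[R;L=0].
\]
Replace $R$ by zero on $\{L=0\}$, and by $R+t(R^\circ-R)^+$ on $\{L>0\}$, where $t\in[0,1]$ is chosen to preserve the mean. The first change lowers $\psi_R(q)$ by at most $a\E[R;L=0]$. The second raises it by at least that much. So allocations that vanish on $\{L=0\}$ suffice. The modifications in Subsection~\ref{sec:ach} preserve this property, and the resulting encoders use only the summary.

For the second claim, let $q=q_b(\rho)$. If $b\rho\ge1$, giving the summary rate one shows that $\Psi_b\ge\theta(1)$. Thus $f_q(1)\ge c_0(\gamma,\xi)>0$. Let $\psi^\circ$ be the value of $\psi_R(q)$ when $\theta=\xi$ on $\{L>0\}$ and $\theta=0$ elsewhere. This bounds the value of every allocation that vanishes on $\{L=0\}$. Now give the summary rate $\frac12\log_2b+C-1$, and give one residual row per batch rate one. The integrand in \eqref{eq:Psi} has $\theta$-derivative at most $L+(1-\xi)^{-2}$. This allocation therefore has value at least
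\[
\psi^\circ-\frac{(1+(1-\xi)^{-2})4^{1-C}}b+\frac{c_0}b ,
\]
which exceeds $\psi^\circ$ for large $C$. The monotonicity argument of Lemma~\ref{lem:root} applies to the restricted supremum as well, and gives a strictly smaller root.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
For $t\ge0$, size biasing gives $\E(L_b-t)^+=\E(1-t/\chi^2_{b+2})^+$, which is nondecreasing in $b$. Since $\E L_b=1$, the variables $L_b$ increase in convex order. By Strassen's theorem~\cite{Strassen}, for $b'>b$ there is a coupling with $\E[L_{b'}\mid L_b]=L_b$. Given an allocation for $b$, draw $L_{b'}$ from this coupling, conditionally independently of $R$. This gives an allocation for $b'$ with the same rate and value. Hence $\Psi_b$ and $q_b$ are nondecreasing in $b$.

Let $\hat f_q$ be the least concave majorant of $f_q$. Then $\Psi_b(q,\rho)\le\xi+\hat f_q(\rho)$. Conversely, taking $R=\sqrt b$ on $\{L>0\}$ costs rate $b^{-1/2}$ and makes $\E L\theta\to\xi$. The law of $R$ on $\{L=0\}$ remains free, so $\Psi_b(q,\rho)\to\xi+\hat f_q(\rho)$. The roots converge by Lemma~\ref{lem:root}.

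To compute $\hat f_q$, put $y=q\theta(x)$ and $k=q\xi$. Then $f_q'(x)$ is proportional to $(k-y)y(2-y)/(1-y)^2$. The logarithmic derivative of this expression in $y$, multiplied by $1-y$, is
\[
2+\frac{2(1-y)^2}{y(2-y)}-\frac{1-y}{k-y}.
\]
This decreases from $\infty$ to $-\infty$ on $(0,k)$. So $f_q$ is first convex and then concave, which gives $\hat f_q(\rho)=\max_{x\ge\rho}\rho f_q(x)/x$. Finally, $(1-4^{-x})^2/x$ increases up to the positive root of $4^x=1+2x\ln4$, which is $0.906\ldots$. Hence so does $f_q(x)/x$.
\end{proof}

\end{document}
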